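\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\med}{median}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\yos}{y_{\mathrm{OS}}}
\newcommand{\yolk}{y_{\mathrm{yolk}}}
\renewcommand{\thesection}{S\arabic{section}}

\begin{document}
\title{The Cost of Eliminating Negative Representation\\ in Multi-Issue Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries\boldmath
An election has \textit{negative representation} if a citizen's change of opinion can move the outcome the opposite way~\cite{SB}. With one political issue this defect can be removed by electing the median opinion, which also resists extreme minorities~\cite{Black,Huber}. Here, we show that with many issues the two goals conflict. If mainstream opinions on $d$ issues are independent and standard normal, then every translationally invariant election without negative representation lets a fraction $\epsilon$ of the citizens displace the outcome by $\epsilon\sqrt d$ standard deviations. If negative representation is allowed, the displacement in a large electorate can be held to order $\epsilon$ (for $\epsilon\le1/4$), whatever the number of issues. The lower bound is a case of an inequality that covers all continuously differentiable opinion densities with integrable gradient and assumes nothing about how people vote. For large, spherically symmetric, single-peaked populations with a finite mean, the inequality is sharp as $\epsilon\to0$, constant included, and is attained by the election behind the Owen-Shapley power index. For an odd number of citizens with quadratic preferences, we also prove that this is the only translationally invariant, isotropic, majority-respecting election that payments can make strategyproof. Finally, with as few as two issues, every election without negative representation sometimes has an outcome that all but one of the citizens would vote to replace.}

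\bigskip

Siegenfeld and Bar-Yam~\cite{SB} treat an election as a map from the opinions of the citizens to the opinion of the winner, and they measure representation by the response of this map to a change in one opinion. They show that instability forces this response to be negative somewhere, trace negative responses to abstention and to party primaries, and suggest reforms that would reduce them. This raises a question of design: what must be given up to eliminate negative representation altogether? Electing the mean opinion eliminates it but lets one citizen move the outcome without limit. On a left-right spectrum, the median has neither flaw. We ask what happens when opinions have several dimensions. The first part of this paper gives a lower bound on the power of minorities. The second identifies an election that meets the bound and characterizes that election by its incentives. The last part shows that an obstruction is already present with two issues. Earlier work is reviewed in section~\ref{review}.

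An \textit{electorate} $x=(x_1,\dots,x_N)$ lists the opinions $x_i\in\R^d$ of $N$ citizens on $d$ issues. An \textit{election} is a Borel map $y:(\R^d)^N\to\R^d$ that is translationally invariant:
\begin{equation}\label{invar}
y(x_1+c,\dots,x_N+c)=y(x)+c\qquad\text{for all }c\in\R^d .
\end{equation}
Turnout, nominations and the counting of ballots are all absorbed into $y$, which need not be continuous or treat citizens alike. If one opinion is shifted by $c\ne0$ and the outcome changes by $\delta y$, the \textit{representation} of the shift is~\cite{SB}
\begin{equation}\label{rep}
r=\frac{c\cdot\delta y}{|c|^2}.
\end{equation}
An election has \textit{no negative representation} if $r\ge0$ for every electorate, citizen and shift. The outcome may still move sideways, and by any amount.

To measure the power of a minority, let a set $S$ of $m$ citizens hold arbitrary fixed opinions $z\in(\R^d)^m$, and let the other $N-m$ citizens (the \textit{mainstream}) draw their opinions independently from a probability density $f$. The \textit{displacement} of the election is
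\begin{equation}\label{disp}
D_m(y)=\sup_{|S|=m}\ \sup_z\ \E|y| .
\end{equation}
We think of the origin as the center of $f$, although the following result holds wherever the origin is placed.

\begin{theorem}\label{main}
Let $1\le m<N$, and let $f$ be continuously differentiable with $\int|\nabla f|<\infty$. Every election without negative representation satisfies
\begin{equation}\label{bound}
D_m(y)\ \ge\ \frac{m}{N-m+1}\ \sup_{A\ne0}\frac{\tr A}{\int|A\nabla f|},
\end{equation}
where $A$ ranges over $d\times d$ matrices. In particular, if $f$ is normal with covariance matrix $\Sigma$, then
\begin{equation}\label{normal}
D_m(y)\ \ge\ \frac{m}{N-m+1}\sqrt{\tr\Sigma}.
\end{equation}
\end{theorem}

For standard normal $f$ and $\epsilon=m/N$, the displacement is thus at least $\epsilon\sqrt d$. This is not sampling noise: if $D_m(y)$ is finite, the same bounds hold with $|\E y|$ in place of $\E|y|$. Translational invariance can be dropped if the center of $f$ is allowed to vary (section~\ref{noinv}). For elections of polynomial growth, a bound of the same order holds even if the minority is moderate and a little negative representation is tolerated (section~\ref{moderate}).

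The proof (sections~\ref{reach} and~\ref{lower}) rests on two facts. First, because the outcome follows a shift of the whole electorate, each member of a standard normal population must be able to move it a distance of about $\sqrt d/N$. This alone does not empower a minority, since an election can stop responding in a direction along which many citizens are pushing. The second fact is that an election without negative representation cannot do so. If $m$ citizens together can reach only a ball of radius $B$, then $m-1$ of them can be scattered far away in such a manner that the last can reach, on average, only a ball of radius $B/m$. In this sense the powers of individuals add up.

We now turn to the sharpness of the bound. Let $\hat v$ be a uniformly random unit vector, and let $\med(\hat v\cdot x)$ be the median of $\hat v\cdot x_1,\dots,\hat v\cdot x_N$ (for even $N$, the midpoint of the two middle values). We call
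\begin{equation}\label{os}
\yos(x)=d\ \E_{\hat v}\big[\hat v\,\med(\hat v\cdot x)\big]
\end{equation}
the \textit{Owen-Shapley election}. It is the expected result of taking medians along randomly oriented axes, the procedure that ref.~\cite{SB} links to the power index of Owen and Shapley~\cite{OS}. It is also known as the orthomedian or projection median~\cite{Grubel,DK}. It has no negative representation, because a shift $c$ moves each median weakly in the direction of the sign of $\hat v\cdot c$. For comparison, let $\yolk(x)$ be the point $y$ that minimizes $\max_{\hat v}|\hat v\cdot y-\med(\hat v\cdot x)|$, with ties broken by closeness to the mean opinion. For odd $N$ this is a center of the \textit{yolk}~\cite{McKelvey}, a smallest ball meeting all median hyperplanes.

For spherically symmetric $f$, let $\varphi$ and $\Phi$ be the density and distribution function of opinion on a single issue, and define
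\begin{equation}
b(\epsilon)=\Phi^{-1}\Big(\frac1{2(1-\epsilon)}\Big),\qquad
\lambda_d=d\,\E|\hat v_1|=\frac{2\,\Gamma(\frac d2+1)}{\sqrt\pi\,\Gamma(\frac{d+1}2)} .
\end{equation}
Here $b(\epsilon)$ is the large-population displacement of the one-dimensional median~\cite{Huber}, while $\lambda_1=1$, $\lambda_2=4/\pi$, $\lambda_3=3/2$ and $\lambda_d\sim\sqrt{2d/\pi}$.

\begin{theorem}\label{sharp}
Let $f$ be as in Theorem~\ref{main}, and suppose also that $f$ has a finite mean and is a nonincreasing function of distance from the origin. Let $D_m^*$ be the infimum of $D_m(y)$ over elections without negative representation. If $N\to\infty$ with $d$ fixed and $m/N\to\epsilon\in(0,\frac12)$, then
\begin{equation}\label{sandwich}
\lambda_d\,\frac{\epsilon}{2(1-\epsilon)\varphi(0)}\ \le\ \liminf D^*_m\ \le\ \limsup D_m(\yos)\ \le\ \lambda_d\,b(\epsilon),
\end{equation}
whereas $\limsup D_m(\yolk)\le 2b(\epsilon)$. The ratio of the last expression in eq.~\eqref{sandwich} to the first tends to $1$ as $\epsilon\to0$. For normal $f$, in every dimension, this ratio is $1+O(\epsilon^2)$ and is below $1.032$ for all $\epsilon\le\frac14$.
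\end{theorem}

For these populations, the least power that a small minority can be given without negative representation is therefore $\lambda_d$ times its power under the one-dimensional median (see section~\ref{upper} for the proof). As an example, take a large standard normal electorate with $100$ issues and a minority of $20\%$. Under any election without negative representation, the minority can move the outcome $2.5$ standard deviations, to a point to which $89\%$ of the mainstream prefer the center. It cannot move the center of the yolk by more than $0.64$ standard deviations.

These bounds also apply to elections that induce honest voting. Call an election \textit{implementable} if there are payments $p_i(x)$ such that a citizen with opinion $x_i$ and loss $|y-x_i|^2+p_i$ never gains by misreporting, whatever the others report. Adding the incentive constraints for the opinions $x_i$ and $x_i+c$ gives $c\cdot\delta y\ge0$, as is well known~\cite{Rochet}. The same holds for the expected outcome of a lottery with finite variance. Theorem~\ref{main} thus shows that neither payments nor lotteries can reconcile honesty with a displacement that is independent of the number of issues. Among implementable elections, the Owen-Shapley election is singled out by two simple conditions. Call an election \textit{isotropic} if $y(Ux_1,\dots,Ux_N)=Uy(x)$ for every orthogonal matrix $U$, and \textit{majority-respecting} if it elects any opinion that more than half of the citizens share.

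\begin{theorem}\label{unique}
For every $d$ and $N$, an isotropic implementable election is determined by its outcomes on electorates that lie on a line. For odd $N$, the Owen-Shapley election is the only isotropic, implementable, majority-respecting election.
\end{theorem}

The proof is in section~\ref{implement}. The theorem says that median voting has exactly one isotropic implementable extension to several issues, even though majority rule itself usually has no equilibrium there.

The factor $\lambda_d$ is modest when $d$ is small, but a conflict with majority rule appears as soon as $d=2$. Suppose that each citizen prefers outcomes closer to her own opinion.

\begin{theorem}\label{veto}
Let $d\ge2$ and $N\ge2$. For every election without negative representation, there is an electorate in which $N-1$ citizens all strictly prefer one and the same alternative to the outcome.
\end{theorem}

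Suppose otherwise. Then the outcome always lies in the convex hull of any $N-1$ of the opinions, since if it did not, those citizens would all prefer the nearest point of that hull. We show by induction on $k\le N$ that, for some $P\ne0$, the outcome is $0$ when citizens $1,\dots,k$ are at $P$ and the rest are at $0$. For $k=0$ any $P$ will do. Given the claim for some $k<N$, choose orthogonal axes and a unit of length in a plane through $0$ and $P$ so that $P=(4,0)$, and set $P'=(2,1)$ and $Q=(-1,8)$. Now make three moves.
\begin{enumerate}
\item Move citizen $k+1$ from $0$ to $Q$. The others are at $0$ or $P$, so the outcome is $tP$ with $t\ge0$. Since $Q\cdot P<0$, nonnegative representation forces $t=0$.
\item Move citizens $1,\dots,k$ one at a time from $P$ to $P'$. No step decreases $(P'-P)\cdot y$, and the final outcome is $tP'$ with $t\ge0$. Since $(P'-P)\cdot P'<0$, again $t=0$.
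\item Move citizen $k+1$ from $Q$ to $P'$. The outcome is $tP'$ with $t\ge0$, and $(P'-Q)\cdot P'<0$ forces $t=0$.
\end{enumerate}
This proves the claim for $k+1$. For $k=N$, every citizen holds the opinion $P\ne0$ and the outcome is $0$, a contradiction.

When $N\ge d+2$, every electorate has a position that no $N-1$ citizens can improve upon~\cite{Greenberg}. Theorem~\ref{veto} shows that such positions cannot always be chosen without negative representation. Hence an election on two or more issues that is always safe from a supermajority, for any fixed quota short of unanimity, represents some shifts of opinion negatively.

In one dimension, the negative representation found in ref.~\cite{SB} is a fault of particular institutions and behaviors. Our results show that in several dimensions some of it is required by other democratic aims, so that no increase in turnout or change of ballot can remove it while preserving those aims. For a normal population, the size of the conflict is set by the effective number of issues, $\tr\Sigma$ divided by the largest eigenvalue of $\Sigma$ (section~\ref{upper}). The exact optimum at fixed $\epsilon$, within the interval given by eq.~\eqref{sandwich}, remains open.

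\section{Methods}

Throughout, $\nabla_i$ denotes the gradient with respect to the $i$th opinion, and $\partial_{i\mu}$ its $\mu$th component.

\subsection{The reach of a minority and of its members}\label{reach}

Let $\xi_1,\dots,\xi_m$ be random vectors with a common $C^\infty$ density supported in the unit ball. For $L\ge1$, let $T_1,\dots,T_m$ be random scale factors with $\ln T_i$ uniform on $[L,2L]$. All of these variables are independent. We scatter citizens $2,\dots,m$ to the positions
\begin{equation}\label{scatter}
W_L=\big(T_2(\xi_2-\xi_1),\dots,T_m(\xi_m-\xi_1)\big).
\end{equation}
For $m=1$ this list is empty.

\begin{lemma}\label{add}
Let $F:(\R^d)^m\to\R^d$ be Borel and symmetric in its arguments, with $|F|\le B$ and
\begin{equation}\label{mono}
(u-u')\cdot\big(F(u,w)-F(u',w)\big)\ge0\qquad\text{for all }u,u'\in\R^d,\ w\in(\R^d)^{m-1}.
\end{equation}
Put $\Psi_L(u)=\E F(u,W_L)$. Then there are a vector $y_0$ and a sequence of values $L\to\infty$ along which
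\begin{equation}\label{share}
\limsup\ v\cdot\big(\Psi_L(u)-y_0\big)\le\frac Bm\,|v|\qquad\text{for all }u,v\in\R^d .
\end{equation}
\end{lemma}

For $d=1$, the number of positive entries of $W_L$ is uniform on $\{0,\dots,m-1\}$, and the lemma reduces to the telescoping sum behind the Shapley-Shubik index~\cite{SS}. For $d\ge2$ there is no such ordering. We replace it with a symmetry that emerges when the opinions are far away.

\medskip\noindent\textit{Step 1: distant opinions.} Applying eq.~\eqref{mono} to $Tv$ and $u$, and dividing by $T>0$, gives
\begin{equation}\label{far}
v\cdot F(Tv,w)\ \ge\ v\cdot F(u,w)-2B|u|/T .
\end{equation}
Define $Z_L(z)=\E F(T_1z_1,\dots,T_mz_m)$. These maps are symmetric and bounded by $B$. Along some sequence $L\to\infty$, which we now fix, they converge weak-$*$ in $L^\infty$ to a symmetric map $Z$ with $|Z|\le B$.

Let $\alpha=e^{-\sqrt L}$ and write $z'=(z_2,\dots,z_m)$. The laws of $T_1$ and $\alpha T_1$ are at total variation distance $1/\sqrt L$, so $|Z_L(\alpha v',z')-Z_L(v',z')|\le2B/\sqrt L$ for every $v'$. In eq.~\eqref{far}, take $T=T_1$, $u=\alpha T_1v'$ and $w=(T_2z_2,\dots,T_mz_m)$. Averaging yields
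\[
v\cdot Z_L(v,z')\ \ge\ v\cdot Z_L(v',z')-2B\alpha|v'|-2B|v|/\sqrt L .
\]
Integrating against nonnegative test functions of $(v,v',z')$ and passing to the limit, we obtain
\begin{equation}\label{best}
v\cdot Z(v,z')\ \ge\ v\cdot Z(v',z')\qquad\text{for almost every }(v,v',z').
\end{equation}

Fix $z'$ outside a null set, let $K$ be the essential range of $Z(\cdot,z')$, and let $h(v)=\max_{k\in K}v\cdot k$. For almost every $v$, the point $Z(v,z')$ lies in $K$ and, by eq.~\eqref{best}, attains this maximum. It is therefore a subgradient at $v$ of the Lipschitz convex function $h$. Thus $h=v\cdot Z$ and $\nabla h=Z$ almost everywhere. By Fubini's theorem and the symmetry of $Z$,
\begin{equation}\label{grad}
Z=\nabla_i(z_i\cdot Z)\qquad(i=1,\dots,m)
\end{equation}
in the sense of distributions on $(\R^d)^m$.

\medskip\noindent\textit{Step 2: invariance under shears.} Eq.~\eqref{grad} has two consequences, the first because $Z$ is a gradient in $z_i$ and the second by the product rule:
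\begin{equation}\label{two}
\partial_{i\mu}Z_\nu=\partial_{i\nu}Z_\mu,\qquad\qquad\sum_\sigma z_{i\sigma}\,\partial_{i\mu}Z_\sigma=0 .
\end{equation}
Let $R_{\nu\mu}=\partial_{1\mu}Z_\nu$ be the response of $Z$ to citizen $1$, a matrix of distributions. For $j\ne1$, the first identity for citizen $j$ and the second for citizen $1$ give
\begin{equation}\label{shear}
(z_1\cdot\nabla_j)R_{\nu\mu}
=\sum_\sigma z_{1\sigma}\,\partial_{1\mu}\partial_{j\sigma}Z_\nu
=\sum_\sigma z_{1\sigma}\,\partial_{1\mu}\partial_{j\nu}Z_\sigma
=\partial_{j\nu}\sum_\sigma z_{1\sigma}\,\partial_{1\mu}Z_\sigma=0 .
\end{equation}
So $R$ is annihilated by the divergence-free vector field $\sum_{j\ge2}z_1\cdot\nabla_j$, and it is invariant under the volume-preserving flow of that field. In particular, $R$ is invariant under the shear
\begin{equation}\label{map}
(z_1,z_2,\dots,z_m)\mapsto(z_1,z_2-z_1,\dots,z_m-z_1).
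\end{equation}

\medskip\noindent\textit{Step 3: adding up.} We compare moving the whole minority with moving one member. Define the smooth functions
\[
H(v)=\E Z(v+\xi_1,\,v+\xi_2,\dots,\,v+\xi_m),\qquad
G(v)=\E Z(v+\xi_1,\,\xi_2-\xi_1,\dots,\,\xi_m-\xi_1).
\]
Let $\eta_v$ and $\tilde\eta_v$ be the densities of the two arguments of $Z$. Both are test functions, and the shear~\eqref{map} carries the first to the second. Using the symmetry of $Z$ and $\eta_v$, and then Step 2,
\[
\partial_\mu H_\nu(v)=\sum_{i=1}^m\langle\partial_{i\mu}Z_\nu,\eta_v\rangle
=m\langle R_{\nu\mu},\eta_v\rangle=m\langle R_{\nu\mu},\tilde\eta_v\rangle=m\,\partial_\mu G_\nu(v).
\]
Hence $G=y_0+H/m$ for a constant vector $y_0$, and so
\begin{equation}\label{ball}
|G(v)-y_0|\le B/m\qquad\text{for all }v.
\end{equation}

It remains to return to an opinion $u$ at a finite distance. Use eq.~\eqref{far} with $v+\xi_1$ in place of $v$, with $T=T_1$, and with $w=W_L$. Since $|\xi_1|\le1$, taking expectations gives
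\[
v\cdot\Psi_L(u)\ \le\ v\cdot\E Z_L(v+\xi_1,\xi_2-\xi_1,\dots,\xi_m-\xi_1)+2B+2B|u|e^{-L}.
\]
The expectation on the right tends to $G(v)$ by weak-$*$ convergence. By eq.~\eqref{ball},
\[
\limsup\ v\cdot\big(\Psi_L(u)-y_0\big)\le B|v|/m+2B .
\]
Replacing $v$ by $tv$, dividing by $t$, and letting $t\to\infty$ proves eq.~\eqref{share}. \qed

\subsection{The lower bound on displacement}\label{lower}

We now prove Theorem~\ref{main}. We may assume that $D=D_m(y)$ is finite. Let $B=\sup_{S,z}|\E y|\le D$; we prove the bound for $B$. Averaging $y$ over all permutations of the citizens preserves eq.~\eqref{invar} and the absence of negative representation, and increases neither $B$ nor $D$. We may therefore take $y$ to be symmetric. Then
\[
F(z_1,\dots,z_m)=\E\,y(z_1,\dots,z_m,x_{m+1},\dots,x_N),
\]
with $x_{m+1},\dots,x_N$ drawn from $f$, satisfies the hypotheses of Lemma~\ref{add}.

Consider the electorate in which citizens $2,\dots,m$ are at $W_L$ and the remaining $n=N-m+1$ citizens are drawn from $f$. Condition on the scale factors $T=(T_i)$. Then $W_L$ has a smooth, compactly supported density $q_T$, which is a rescaling of the fixed density of $(\xi_j-\xi_1)_{j\ge2}$. Hence $\int|\nabla_jq_T|\le Ce^{-L}$, with $C$ independent of $T$ and $L$. The electorate has density
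\[
P(x)=f(x_1)\,q_T(x_2,\dots,x_m)\prod_{i>m}f(x_i).
\]
Citizens $2,\dots,m$ together with any one other citizen form a set of size $m$, so eq.~\eqref{disp} gives
\begin{equation}\label{integrable}
\int|y|P\le D,\qquad
\int|y|\,|\nabla_iP|\le
\begin{cases}
DCe^{-L} & \text{if }2\le i\le m,\\
D\int|\nabla f| & \text{otherwise.}
\end{cases}
\end{equation}

Let $e_\nu$ be a coordinate vector. By eq.~\eqref{invar}, the function $y_\mu P$ is continuously differentiable along each line of direction $(e_\nu,\dots,e_\nu)$, with derivative $\delta_{\mu\nu}P+y_\mu\sum_i\partial_{i\nu}P$. Both the function and this derivative are integrable by eq.~\eqref{integrable}, so the derivative integrates to zero. Multiplying by $A_{\mu\nu}$ and summing, we obtain
\begin{equation}\label{total}
\tr A=-\sum_{i=1}^N\int y\cdot A\nabla_iP .
\end{equation}
This is a form of the rule that representation sums to one~\cite{SB}, valid without differentiability of $y$.

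The terms with $2\le i\le m$ are $O(e^{-L})$ by eq.~\eqref{integrable}, and the other $n$ terms are equal by symmetry. Averaging over $T$ and using $\int\nabla f=0$, we find
\[
\tr A=n\int\big(\Psi_L(u)-y_0\big)\cdot\big(-A\nabla f(u)\big)\,du+O(e^{-L}).
\]
The integrand is dominated by $(B+|y_0|)|A\nabla f|$. The reverse Fatou lemma and eq.~\eqref{share}, with $v=-A\nabla f(u)$, give
\[
\tr A\le \frac{nB}{m}\int|A\nabla f| .
\]
For $A\ne0$ the integral is positive, since a probability density cannot be constant along a direction. This proves eq.~\eqref{bound}. If $f$ is normal with mean $\bar u$ and covariance $\Sigma$, take $A=\Sigma$. Then $\int|A\nabla f|=\int|u-\bar u|f(u)\,du\le\sqrt{\tr\Sigma}$, which proves eq.~\eqref{normal}. \qed

\subsection{Dispensing with translational invariance}\label{noinv}

Suppose that a Borel map $y$ has no negative representation but need not satisfy eq.~\eqref{invar}. Define $D_m(y)$ as the supremum of $\E|y-a|$ over $S$, over $z$, and over all $a\in\R^d$, with the mainstream drawn from $f(\cdot-a)$. Then eq.~\eqref{bound} still holds.

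To see this, assume that $D_m(y)$ is finite and set
\[
\tilde y(x_0,x)=x_0+y(x_1-x_0,\dots,x_N-x_0).
\]
This map is translationally invariant in its $N+1$ arguments. For each fixed $x_0$, it has no negative representation, and its displacement in the sense of eq.~\eqref{disp} is at most $D_m(y)$. Draw $x_0$ independently from a normal distribution with covariance $s^2I$, include $x_0$ in the average defining $F$ and in the density $P$, and repeat section~\ref{lower} for $\tilde y$. The only change is an additional term of size $O(1/s)$, uniformly in $L$, in eq.~\eqref{total}. Letting $s\to\infty$ at the end gives the claim.

In statistical terms, every estimator of the mean of a $d$-dimensional normal distribution with identity covariance that is monotone in each observation, in the sense of eq.~\eqref{mono}, has worst-case expected error at least $\epsilon\sqrt d$ when a fraction $\epsilon$ of the observations is corrupted.

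\subsection{Displacement of elections based on medians}\label{upper}

We prove Theorem~\ref{sharp}. Along each line of direction $\hat v$, the density $f$ rises until the line crosses the hyperplane $\hat v^\perp$ and falls thereafter. Hence $\int|\hat v\cdot\nabla f|=2\varphi(0)$. Averaging over $\hat v$ gives $(\lambda_d/d)\int|\nabla f|=2\varphi(0)$, so eq.~\eqref{bound} with $A=I$ yields the first inequality in eq.~\eqref{sandwich}. The second holds because $\yos$ has no negative representation.

For the upper bounds, let $k=\lceil N/2\rceil-m$, which is positive for large $N$. Whatever the minority does, $\med(\hat v\cdot x)$ is at most the $k$th largest of the values $\hat v\cdot x_i$ in the mainstream. Let $M$ be the maximum of this $k$th largest value over all $\hat v$. It depends only on the mainstream opinions, and considering $-\hat v$ as well shows that $|\med(\hat v\cdot x)|\le M$ for all $\hat v$. For every unit vector $e$, we then have $e\cdot\yos\le d\,\E|e\cdot\hat v|\,M$. The function minimized by $\yolk$ is at most $M$ at $y=0$ and is at least $|y|-M$ everywhere. Therefore
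\begin{equation}\label{viaM}
|\yos|\le\lambda_dM,\qquad|\yolk|\le2M .
\end{equation}

We have $k/(N-m)\to1-\Phi(b)$, where $b=b(\epsilon)$. Also $\Phi(b')>\Phi(b)$ for every $b'>b$, because $\varphi$ is nonincreasing on $[0,\infty)$ and $\Phi(b)<1$. The fraction of a sample lying in a half-space converges to its probability uniformly over half-spaces~\cite{VC}, so $\Pr(M>b')\to0$. Finally, $M$ is at most $k^{-1}\sum_{i\notin S}|x_i|$, which is uniformly integrable because $f$ has a finite mean. Thus $\limsup\E M\le b$, and eq.~\eqref{viaM} gives both upper bounds.

Since $\int_0^b\varphi=\epsilon/(2(1-\epsilon))$, the ratio of the outer expressions in eq.~\eqref{sandwich} is $b\,\varphi(0)/\int_0^b\varphi$. This is nondecreasing in $\epsilon$. It tends to $1$ as $\epsilon\to0$, because $\varphi$ is continuous at $0$ by monotone convergence. For standard normal $f$ the ratio is $1+O(b^2)=1+O(\epsilon^2)$, and at $\epsilon=\frac14$, where $b=0.4307\ldots$, it equals $1.031\ldots$. \qed

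For a centered normal mainstream whose covariance $\Sigma$ has largest eigenvalue $\sigma^2$, the variable $M$ is at most $\sigma$ times its value for the standardized sample. So $\limsup D_m(\yolk)\le2\sigma b(\epsilon)$, with $b$ computed from the standard normal distribution. For $\epsilon\le\frac14$, the ratio of the bound in eq.~\eqref{normal} to this one is of order $\sqrt{\tr\Sigma}/\sigma$.

\subsection{Isotropic implementable elections}\label{implement}

We prove Theorem~\ref{unique}, beginning with the regularity of an implementable election. Fix all opinions but the $i$th. Honesty is optimal exactly when, for each $u$, the supremum
\[
V(u)=\sup_{u'}\big\{u\cdot y(u')-\tfrac12|y(u')|^2-\tfrac12p_i(u')\big\}
\]
is attained at $u'=u$. In that case $V$ is convex and $y(u)$ is a subgradient of $V$ at $u$. Conversely, if $y=\nabla V$ for a convex $V$, then the payment $p_i=2u\cdot y-|y|^2-2V$ makes honesty optimal~\cite{Rochet}.

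Shifting opinion $i$ by $c$ is the same as shifting each of the others by $-c$ and then translating everyone by $c$, a device used in ref.~\cite{SB}. The shifts by $-c$ do not increase $c\cdot y$, so $0\le c\cdot\delta y\le|c|^2$. Integrating along a segment gives
\[
0\le V(u+c)-V(u)-c\cdot y(u)\le\tfrac12|c|^2 .
\]
Thus $V$ is differentiable with $\nabla V=y$, and these inequalities imply that $\nabla V$ is $1$-Lipschitz (Theorem~2.1.5 of~\cite{Nesterov}). An isotropic implementable election therefore lies in the vector space $\mathcal S$ of continuous isotropic maps $w:(\R^d)^N\to\R^d$ of polynomial growth that satisfy
\begin{equation}\label{curl}
\partial_{i\mu}w_\nu=\partial_{i\nu}w_\mu\qquad\text{for all }i,\mu,\nu
\end{equation}
in the sense of distributions. For $w\in\mathcal S$, a unit vector $e$ and $t\in\R^N$, isotropy implies that
\[
w(t_1e,\dots,t_Ne)=\ell_w(t)\,e
\]
for a continuous function $\ell_w$ that does not depend on $e$. We derive a formula that recovers $w$ from $\ell_w$.

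First let $w\in\mathcal S$ be a homogeneous polynomial of degree $k$. For fixed citizens $i_1,\dots,i_k$, consider the constant tensor $\partial_{i_1\mu_1}\cdots\partial_{i_k\mu_k}w_{\mu_0}$. By eq.~\eqref{curl}, $\mu_0$ can be exchanged with any other $\mu_j$, so the tensor is totally symmetric. By isotropy, it is invariant under the orthogonal group. A symmetric invariant tensor of order $k+1$ corresponds to an invariant homogeneous polynomial on $\R^d$. It therefore vanishes for even $k$, and for odd $k$ it is a multiple of $\E[\hat v^{\otimes(k+1)}]$. So $w=0$ for even $k$. For odd $k$, Taylor's formula gives $w(x)=\E[\hat v\,\psi(\hat v\cdot x)]$ for a homogeneous polynomial $\psi$ of degree $k$ on $\R^N$. Restricting to a line shows that $\ell_w=c_k\psi$, where
\[
c_k=\E\,\hat v_1^{\,k+1}=\frac{1\cdot3\cdots k}{d(d+2)\cdots(d+k-1)} .
\]

To divide by $c_k$ for all $k$ at once, let $\rho\in[0,1]$ be independent of $\hat v$, with $\rho^2$ following the Beta$(\frac d2,\frac{d+1}2)$ distribution. Its moments are
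\[
\E\rho^{k+1}=\frac{d(d+2)\cdots(d+k-1)}{(2d+1)(2d+3)\cdots(2d+k)}\qquad(k\text{ odd}),
\]
so that
\[
\frac1{c_k\,\E\rho^{k+1}}=\prod_{j=1}^d\frac{k+2j}{2j-1}\equiv\Pi(k)
\]
is a polynomial in $k$. The operator $\mathcal E=\sum_ix_i\cdot\nabla_i$ multiplies homogeneous polynomials of degree $k$ by $k$. The homogeneous parts of a polynomial in $\mathcal S$ are again in $\mathcal S$. Hence every polynomial $w\in\mathcal S$ satisfies
\begin{equation}\label{invert}
w(x)=\Pi(\mathcal E)\ \E\big[\rho\,\hat v\ \ell_w(\rho\,\hat v\cdot x)\big].
\end{equation}

Now let $w\in\mathcal S$ be arbitrary. Its convolutions with narrow spherical Gaussians on $(\R^d)^N$ lie in $\mathcal S$ and converge to $w$ locally uniformly. Each convolution is an entire function, so it is the locally uniform limit of its Taylor polynomials at the origin, which also lie in $\mathcal S$. Thus $w$ is a locally uniform limit of polynomials in $\mathcal S$. Both sides of eq.~\eqref{invert} converge as distributions under such limits, so the formula holds for $w$. This proves the first assertion of the theorem.

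For the second, let $N$ be odd and let $y$ be isotropic, implementable and majority-respecting. Then $\ell_y$ is nondecreasing in each argument. Raising all the $t_i$ that are below the median up to it creates a majority there, so $\ell_y(t)\le\med(t)$. Lowering those above it gives the reverse inequality. Hence $\ell_y=\med$, and there is at most one such election.

The Owen-Shapley election is one. It is isotropic, and it is translationally invariant and majority-respecting because $d\,\E[\hat v\hat v^{\mathsf T}]=I$. As a function of $x_i$, each term $\hat v\,\med(\hat v\cdot x)$ is $\hat v$ times a continuous nondecreasing function of $\hat v\cdot x_i$, and so is the gradient of a convex function. The same is true of the average in eq.~\eqref{os}, so $\yos$ is implementable. \qed

\section{Supplementary Text}

\subsection{Moderate minorities and weak negative representation}\label{moderate}

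The proof of Theorem~\ref{main} uses very distant opinions and requires $r\ge0$ exactly. For a standard normal mainstream, both features can be avoided at the cost of a constant factor. In the following statement, the center of the minority is distributed no more widely than the opinion of an ordinary citizen, and the spread of the minority is at most twice that of the mainstream. The parameter $\kappa$ measures negative representation in units of $1/N$, the representation of each citizen under mean voting.

\begin{proposition}
Let $y$ be an election of polynomial growth for which $r\ge-\kappa/N$ always holds, where $\kappa\ge0$. Let $1\le m\le N/2$, $\epsilon=m/N$ and $\tau=1/(1+4\kappa)$, and let $a,g_1,\dots,g_N$ be independent standard normal vectors. There is a set $S$ of at most $m$ citizens such that, if $x_i=\tau a+(1+\tau)g_i$ for $i\in S$ and $x_i=g_i$ otherwise, then the root mean square of $|\E[y\mid a]|$ is at least $\tau\epsilon\sqrt d/5$.
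\end{proposition}

By the Cauchy-Schwarz inequality, it suffices to find $S$ with $\E[a\cdot y]\ge\tau\epsilon d/5$. This quantity is linear in $y$, so we may again take $y$ to be symmetric. Let $Y_k$ be the outcome for $S=\{1,\dots,k\}$, and let $\theta_k=\E[a\cdot Y_k]/(\tau d)$, so that $\theta_0=0$. We must show that $\Theta=\max_{0\le k\le m}\theta_k$ is at least $\epsilon/5$, and we may suppose that $\Theta<1$.

The normal vector $(1+\tau)a-\tau\sum_{i\le k}g_i$ is uncorrelated with every opinion in the $k$th electorate, so it is independent of $Y_k$. The normal vector $X=a/\tau+\sum_{i\ge k}g_i$ has covariance $I$ with every opinion in the $(k-1)$th electorate, so it is independent of their differences. By eq.~\eqref{invar} it is then independent of $Y_{k-1}-x_N$, which gives $\E[X\cdot Y_{k-1}]=d$. By symmetry, these two facts yield
\[
\E[g_k\cdot Y_k]=\frac{(1+\tau)\,d\,\theta_k}{k},\qquad
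\E[g_k\cdot Y_{k-1}]=\frac{d\,(1-\theta_{k-1})}{N-k+1}\ge\frac{d\,(1-\Theta)}{N}.
\]
The two electorates differ only by a shift $c=\tau(a+g_k)$ of citizen $k$, so $\E[c\cdot(Y_k-Y_{k-1})]\ge-2\kappa\tau^2d/N$. Dividing by $\tau d$ and using $1-2\kappa\tau=(1+\tau)/2$, we obtain
\[
\tau(\theta_k-\theta_{k-1})+\frac{(1+\tau)\theta_k}{k}\ \ge\ \frac1N\Big(\frac{1+\tau}2-\Theta\Big).
\]
Multiply by $k$ and sum over $1\le k\le m$. The left side becomes $\tau(m+1)\theta_m+\sum_{k=1}^m\theta_k$, which is at most $(1+\tau)(m+1)\Theta$. Therefore $(1+\tau)\Theta\ge\frac\epsilon2\big(\frac{1+\tau}2-\Theta\big)$, and so $\Theta\ge\epsilon/(4+2\epsilon)\ge\epsilon/5$. \qed

\subsection{A brief review of related work}\label{review}

The displacement in eq.~\eqref{disp} is a finite-population version of the maximum bias of robust statistics. Huber~\cite{Huber} proved that in one dimension the median minimizes this bias for symmetric single-peaked distributions. The ratio $\tr A/\int|A\nabla f|$ is familiar as a lower bound on the sensitivity to infinitesimal contamination of estimators that have an influence function~\cite{Hampel,Rieder}, and the case $m=1$ of Theorem~\ref{main} is essentially that classical bound. In general the infinitesimal bound does not extend to a fixed fraction $\epsilon$. He and Simpson~\cite{HS} contrasted locally linear estimators with minimax ones, and several estimators are known whose bias does not grow with the dimension~\cite{CGR,DKKLMS}. Lower bounds of order $\epsilon\sqrt d$ were known for particular estimators, such as the geometric median~\cite{DKKLMS,LRV}, and, as $\epsilon\to0$, for minimizers of smooth convex radial losses~\cite{PBR}. Dimension-dependent lower bounds of other kinds are known for affine-equivariant estimators~\cite{CC} and for the sensitivity of accurate estimators to the replacement of data~\cite{IKMS}. We know of no earlier bound of this order that assumes only the sign condition $r\ge0$. The upper bounds in Theorem~\ref{sharp} are routine consequences of Huber's calculation. The new content of that theorem is the matching lower bound.

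In mechanism design, $r\ge0$ is the weak monotonicity condition for quadratic preferences, and the description of implementable rules by convex functions is due to Rochet~\cite{Rochet}. Without payments or lotteries, strategyproofness together with anonymity and mild further conditions leads to generalized medians along fixed axes. This was shown on a line by Moulin~\cite{Moulin}, in the plane in refs.~\cite{KR,PSS}, and recently in every dimension by Jia~\cite{Jia}. For $d\ge2$ such medians depend on the choice of axes, while the geometric median is isotropic but can be manipulated~\cite{EFGH}. Theorem~\ref{unique} identifies the isotropic rule that becomes available when payments are allowed. Galichon~\cite{Galichon} observed that implementability for several agents leads to Fritz John's equation from integral geometry. Eq.~\eqref{curl} is that condition, and eq.~\eqref{invert} is in the spirit of the classical inversion formulas of that subject. Eq.~\eqref{best} says that the limit $Z$ is strategyproof for linear preferences, a setting closely related to Gibbard's study of lotteries~\cite{Gibbard}. The idea of comparing the mixed derivatives of two agents, used in eq.~\eqref{shear}, appears for smooth rules in the work of Barber\`a, Bogomolnaia and van der Stel~\cite{BBS}.

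In spatial voting theory, Greenberg~\cite{Greenberg} determined the supermajority quotas for which an unbeatable position always exists. Theorem~\ref{veto} concerns the further question of how such positions can be selected as the electorate varies. It resembles the impossibility results for efficient strategyproof rules in ref.~\cite{PSS}. It replaces strategyproofness by the weaker condition $r\ge0$ and does not need anonymity, but it requires efficiency for every group of $N-1$ citizens.

\end{document}
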